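# OccamZO: The Minimax Price of Learning Where to Perturb in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimization extracts one scalar from each minibatch, and its worst-case cost grows linearly with the number of parameters. Perturbations shaped by the right geometry remove this factor. They reach accuracy $\varepsilon$ in about $M^2/\varepsilon^2$ steps, where $M$ plays the role of the trace of the square root of the Fisher matrix. The geometry, however, has to be learned from the same scalars. We determine what this costs when the geometry is an unknown member of an **arbitrary** family of $e^H$ candidates. For convex losses, the worst-case optimal number of steps is, up to logarithmic factors,

$$\frac{M^2\sqrt H}{\varepsilon^2}+\frac{MH}{\varepsilon},$$

with no dependence on the dimension. Our method, **OccamZO**, attains this bound, even against adversarial gradients. A matching lower bound holds for all adaptive algorithms. We also find the horizon at which adapting the perturbations starts to pay, and show that the factor $\sqrt H$ disappears for families of subspaces.

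## 1 Introduction

ZO methods can fine-tune large language models with forward passes alone (Malladi et al., 2023). Their weakness is variance. With two evaluations per sample, the optimal error for $G$-Lipschitz convex losses on the unit ball of $\mathbb R^d$ is of order $G\sqrt{d/T}$ after $T$ steps (Duchi et al., 2015; Shamir, 2017). This says nothing when $T\ll d$.

Wang, Chen and Tang (2026) propose to learn where to perturb from the responses themselves. Their method, CurvZO, aims at a guarantee governed by $\sum_i\sqrt{F_{ii}}$, where $F$ is the Fisher matrix. Its analysis treats the Fisher diagonal as known, and the authors leave couplings between parameters open. Couplings can be modelled by blocks, subspaces, Kronecker factors, or geometries collected from other tasks. One question underlies all of these choices:

*If a good perturbation geometry is known only to lie in a given family, how many more scalar queries are needed than if it were known?*

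We answer this in terms of the description length $H$, the logarithm of the size of the family. Our contributions are as follows.

- **Online Geometry Tracking.** A thresholded matrix score learns a useful perturbation covariance from any finite family. The candidates need not commute or share any structure.
- **Dimension-Free Convergence.** OccamZO has error $\tilde O(MH^{1/4}/\sqrt T+MH/T)$.
- **Matching Lower Bound.** Both terms are necessary. We obtain the minimax rate jointly in $T$, $H$, $M$ and $G$. Isotropic perturbations can attain it up to $T\approx(M/G)^2H$.
- **Block-Wise Geometries.** For families of subspaces the price is only additive. With unknown low-rank factors in every layer, the leading term is independent of the layer widths.

## 2 Preliminaries

### 2.1 Zeroth-Order Optimization

We minimize $\mathcal L(\omega)=\mathbb E\,\mathcal L(\omega;\mathcal B)$ over a compact convex subset $\mathcal X$ of the Euclidean unit ball. Each minibatch loss $\mathcal L(\cdot;\mathcal B)$ is convex on $\mathbb R^d$. In one step, the algorithm draws a fresh minibatch and evaluates its loss at two points of norm at most 2. The second point may depend on the first value. The error of an output $\hat\omega\in\mathcal X$ is $\mathbb E\mathcal L(\hat\omega)-\min_{\mathcal X}\mathcal L$.

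We describe OccamZO in the **linear model**. At step $t$ the learner chooses $\omega_t\in\mathcal X$. A vector $g_t$ is then generated, and it may depend on the whole past. The learner draws a perturbation $v_t$ with fresh randomness and observes $\Delta_t=\langle g_t,v_t\rangle$. Appendix D implements this with two function values.

Throughout, $c,C>0$ are absolute constants and $\ell=8\log(2T)$.

### 2.2 Geometry in ZO

A **geometry** is a matrix $S\succeq0$ with $\operatorname{tr}S\le1$. Its ellipsoid is $\mathcal E(S)=\{S^{1/2}w:\|w\|\le1\}$. If $S\succ0$ and $v\sim\mathcal N(0,S^{-1})$, then $\langle g,v\rangle Sv$ is unbiased for $g$, with second moment at most $3g^\top S^{-1}g$.

For $F=\mathbb E gg^\top$, the infimum of $\mathbb E\,g^\top S^{-1}g$ is $(\operatorname{tr}F^{1/2})^2$. Over diagonal $S$ it is $(\sum_i\sqrt{F_{ii}})^2$, the quantity in the CurvZO bound. We work with the almost-sure version of this scale.

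**Assumption 2.1 (Unknown Geometry).** The learner knows geometries $S_1,\dots,S_N$, a number $H\ge\max\{1,\log N\}$, and scales $0<G\le M$. For some unknown $S_*$ in the family, all subgradients of all minibatch losses lie in $M\mathcal E(S_*)$ and have norm at most $G$.

The norm condition is automatic when $G=M$.

Sparse masks fit this description. With sampling probabilities $\pi_i$, the reweighted estimator of CurvZO satisfies, in the linear model,

$$\mathbb E\|\tilde g\|^2=\Big(\sum_i\frac1{\pi_i}\Big)\Big(\sum_j\pi_jg_j^2\Big)+\sum_i\Big(\frac3{\pi_i}-1\Big)g_i^2 .$$

The first term is $g^\top S^{-1}g$ for the trace-one geometry $S\propto\operatorname{diag}(1/\pi_i)$. Proposition 3.3 of Wang, Chen and Tang omits this shared noise, and fails for a coordinate with $F_{ii}=0$ when other coordinates are nonzero. We do not use that proposition.

Earlier guarantees concern particular structures. Sparsity gives logarithmic dependence on $d$ (Wang et al., 2018; Balasubramanian and Ghadimi, 2018). Coordinate probabilities can be learned by bandit methods (Namkoong et al., 2017). CMA-ES (Hansen and Ostermeier, 2001) and ASEBO (Choromanski et al., 2019) adapt non-diagonal covariances, but the variance bounds for ASEBO take the quality of its subspace as given. Azizyan et al. (2015) obtain minimax rates for covariance estimation from non-adaptive projections. Generic combination of bandit algorithms costs a power of $N$ (Agarwal et al., 2017). To our knowledge, the rate for an arbitrary family was not known.

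## 3 OccamZO

A fair coin decides whether each step is a *tracking step* or an *update step*. We first present the two components in normalized form.

### 3.1 Online Geometry Tracking

Suppose $H\le T$. Let $\delta_0$ be the power of two in $(H/(2T),H/T]$, and assume

$$\|g_t\|\le1,\qquad g_t^\top(S_*+\delta_0I)^{-1}g_t\le1. \tag{1}$$

The tracker keeps a distribution $\nu_t$ on the family, with $\nu_1$ uniform. For each resolution $\delta\in\mathcal D=\{1,\frac12,\dots,\delta_0\}$, define

$$A_{j,\delta}=(S_j+\delta I)^{-1},\qquad \Sigma_{t,\delta}=\sum_j\nu_t(j)A_{j,\delta},\qquad D_j=\Sigma_{t,\delta}^{-1/2}A_{j,\delta}\Sigma_{t,\delta}^{-1/2}-I .$$

Averaging the inverses in this way is what removes the dimension.

**Proposition 3.1 (Mixture Bounds).** For every $t$ and $\delta$, with $\Sigma=\Sigma_{t,\delta}$:

1. $\Sigma^{-1}\succeq\delta I$ and $\operatorname{tr}(\Sigma^{-1}-\delta I)\le1$.
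2. $\sum_j\nu_t(j)D_j=0$ and $\sum_j\nu_t(j)\|D_j\|_F^2\le1/\delta$.
3. $\|D_j\|_F\le2/\delta$ for every $j$.

**Geometry Score.** A tracking step draws $\delta$ uniformly from $\mathcal D$, draws $z\sim\mathcal N(0,I)$, and perturbs along $v_t=\Sigma_{t,\delta}^{1/2}z$. It then applies exponential weights (Littlestone and Warmuth, 1994):

$$X_j=\delta\,\mathbf 1\{\Delta_t^2>\ell\}\,\big(z^\top D_jz-\operatorname{tr}D_j\big),\qquad \nu_{t+1}(j)\propto\nu_t(j)e^{-\eta X_j}. \tag{2}$$

Here $\eta=c_0/\ell^2$ for a small absolute constant $c_0$. Update steps leave $\nu_t$ unchanged.

Like the CurvZO score $\Delta^2v_i^2$, this score correlates the size of the response with a quadratic function of the perturbation. The threshold silences resolutions at which the mixture is already adequate.

**Proposition 3.2 (Tracking).** Under (1),

$$\mathbb E\sum_{t=1}^Tg_t^\top\Sigma_{t,\delta_0}g_t\le C\ell^4T .$$

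Thus the mixture meets the bound (1) on average, up to logarithms, down to resolution $H/T$. The proofs are in Appendices A and B.

### 3.2 Geometry-Guided Zeroth-Order Optimization

Given a covariance $\Sigma_t$, an update step perturbs along $v_t=\Sigma_t^{1/2}z$ and forms $\hat g_t=2\Delta_t\Sigma_t^{-1/2}z$. On tracking steps we put $\hat g_t=0$. Then $\hat g_t$ is unbiased for $g_t$.

By Proposition 3.1, the noise has a part of bounded trace and a weak isotropic part. SGD would pay a factor $d$ for the second. We give each part its own regularizer, in the spirit of hybrid regularization for bandits (Bubeck et al., 2018).

Fix a finite set $\mathcal U\subset\mathcal X$. For a distribution $p$ on $\mathcal U$, write $\omega(p)$ for its mean. Starting from uniform $p_1$, play $\omega_t=\omega(p_t)$ and set

$$p_{t+1}=\arg\min_p\ \langle\hat g_t,\omega(p)\rangle+\mathsf B(p,p_t),\qquad \mathsf B(p,p')=\frac{\|\omega(p)-\omega(p')\|^2}{2\eta_1}+\frac{\mathrm{KL}(p\|p')}{\eta_2}.$$

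**Proposition 3.3 (Two-Part Noise).** Let $\delta\in(0,1]$. Suppose each $\Sigma_t$ is determined by the past and satisfies item 1 of Proposition 3.1, and that $\mathbb E\sum_tg_t^\top\Sigma_tg_t\le V$. Take $\eta_1=V^{-1/2}$ and $\eta_2=\sqrt{\log(2|\mathcal U|)/(\delta V)}$. Then for every $u\in\mathcal U$,

$$\mathbb E\sum_t\langle g_t,\omega_t-u\rangle\le C\sqrt V\Big(1+\sqrt{\delta\log(2|\mathcal U|)}\Big).$$

The proof is in Appendix C.

### 3.3 Convergence Analysis

Define

$$\Lambda=\min\Big\{H,\frac{G^2T}{M^2}\Big\},\qquad R=\min\Big\{G,\ \frac{M\Lambda^{1/4}}{\sqrt T}+\frac{M\sqrt{\Lambda H}}{T}\Big\}. \tag{3}$$

OccamZO uses $\Sigma_t=\Sigma_{t,\delta_0}$ when $\Lambda=H$, and isotropic perturbations otherwise.

**Theorem 3.4 (Upper Bound).** The following hold for every dimension, domain and family.

(a) In the linear model, suppose each $g_t$ has norm at most $2G$ and is within distance $M/T$ of $M\mathcal E(S_*)$. Then for every $\omega^*\in\mathcal X$,

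$$\frac1T\,\mathbb E\sum_t\langle g_t,\omega_t-\omega^*\rangle\le C\ell^2R .$$

(b) Under Assumption 2.1, with two function values per step, the average iterate has error at most $C\ell^2R$. This remains true if the subgradients are only within distance $M/(2T)$ of $M\mathcal E(S_*)$.

**Theorem 3.5 (Lower Bound).** For all $T\ge1$, $H\ge1$ and $0<G\le M$, there are a dimension $d\le CT$ and a family of at most $e^H$ geometries with the following property. Every randomized algorithm, even one designed for this family, has error at least $cR/\sqrt\ell$ on some instance satisfying Assumption 2.1. The losses are affine and $\mathcal X$ is the unit ball.

The proofs are in Appendices D–F. Solving $R=\varepsilon$ for $\varepsilon\ll G$ gives the minimax number of steps:

$$\tilde\Theta\Big(\min\Big\{\frac{M^2\sqrt H}{\varepsilon^2}+\frac{MH}{\varepsilon},\ \ \frac{M^2G^2}{\varepsilon^4}+\frac{G^2H}{\varepsilon^2}\Big\}\Big).$$

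The first expression comes from tracking and the second from isotropic perturbations. They cross at $T=(M/G)^2H$. When $G=M$, the minimum has the order of the first.

Here is the intuition for the fourth root, with $M=G=1$. Noise in a hidden subspace of dimension $r$ reveals only about $1/r$ nats per query. So a subspace of dimension $T/H$ can stay hidden, and the trace budget lets it carry noise of squared norm $H/T$. The budget also allows a mean of squared norm $1/d$ in any direction. The noise masks this mean when $dH/T^2\approx1/d$. The resulting error is $d^{-1/2}\approx H^{1/4}/\sqrt T$.

The upper bound extends to smooth nonconvex losses, the setting of CurvZO. There the geometry may change from point to point.

**Corollary 3.6 (Nonconvex Losses).** Let $\mathcal L$ be $L$-smooth on $\mathbb R^d$, with initial gap at most $\Gamma$. Suppose that at each $\omega$ the minibatch gradients are unbiased and lie in $M\mathcal E(S_{j(\omega)})$, for some unknown $j(\omega)$. For $\varepsilon\le M$, a point with $\mathbb E\|\nabla\mathcal L\|\le\varepsilon$ can be found from

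$$\tilde O\Big(\Big\lceil\frac{L\Gamma}{\varepsilon^2}\Big\rceil\Big(\frac{M^2\sqrt H}{\varepsilon^2}+\frac{MH}\varepsilon\Big)\Big)$$

minibatches, using one directional derivative of each.

### 3.4 Block-Wise and Low-Rank Geometries

The fourth root arises from geometries with two different scales. It disappears for subspaces.

**Corollary 3.7 (Subspace Families).** Suppose the losses are convex and $G$-Lipschitz. Suppose all subgradients are within distance $G/(2T)$ of one unknown member of a family of at most $e^H$ subspaces, each of dimension at most $k$. Then OccamZO has error at most

$$C\ell^{5/2}G\Big(\sqrt{\frac kT}+\min\Big\{\sqrt{\frac HT},\ \frac{\sqrt k\,H}T\Big\}\Big).$$

Both corollaries are proved in Appendix G.

For example, take $B$ layers of size $n\times n$. Suppose the gradient of layer $b$ is $U_b\Xi_bV_b^\top$, where $U_b,V_b$ are fixed unknown $n\times r$ matrices with orthonormal columns and $\Xi_b$ varies freely. Then $k=Br^2$. Nets of accuracy $1/(4T)$ in operator norm for the factors give $H\le2Bnr\log(12T)$. The number of steps is

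$$\tilde O\big(G^2Br^2/\varepsilon^2+GB^{3/2}nr^2/\varepsilon\big),$$

compared with $G^2Bn^2/\varepsilon^2$ for isotropic ZO-SGD. Up to logarithms, the leading term is what one would pay with all factors known.

## 4 Conclusion

A useful perturbation geometry can be learned from scalar feedback within any finite family, at a cost that does not involve the number of parameters. In the worst case, learning multiplies the number of steps by the square root of the description length and adds a term linear in it. Up to logarithms, no algorithm does better.

## 5 Limitations

The results concern query complexity. OccamZO maintains weights on the whole family and on a net, so it is not efficient in time or memory, and we report no experiments. Assumption 2.1 is an almost-sure condition, which is stronger than a bound on the Fisher matrix. The lower bound is a worst case over families, and particular families can be easier. The two bounds differ by a factor $O(\log^{5/2}(2T))$. We do not claim that the corollaries are optimal.

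## A Proof of Proposition 3.1

Write $A_j=A_{j,\delta}$ and $\nu_j=\nu_t(j)$.

**Item 1.** Since $A_j\preceq I/\delta$, we have $\Sigma^{-1}\succeq\delta I$. Operator convexity of the inverse gives $\Sigma^{-1}\preceq\delta I+\sum_j\nu_jS_j$, which yields the trace bound.

**Item 2.** Put $B_j=D_j+I$. Then $\sum_j\nu_jB_j=I$ and $0\preceq B_j\preceq\Sigma^{-1}/\delta$. Hence

$$\sum_j\nu_j\|D_j\|_F^2=\sum_j\nu_j\operatorname{tr}B_j^2-d\le\frac1\delta\sum_j\nu_j\operatorname{tr}(B_j\Sigma^{-1})-d=\frac{\operatorname{tr}(\Sigma^{-1}-\delta I)}\delta\le\frac1\delta .$$

**Item 3.** We have $D_j\preceq\Sigma^{-1}/\delta-I$, so the positive eigenvalues of $D_j$ sum to at most $1/\delta$. The matrix $B_j$ has the same spectrum as

$$A_j^{1/2}\Sigma^{-1}A_j^{1/2}\succeq\delta A_j\succeq I-S_j/\delta .$$

So the negative eigenvalues of $D_j$ sum to at least $-1/\delta$. The nuclear norm of $D_j$ is therefore at most $2/\delta$. ∎

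## B Proof of Proposition 3.2

We show that $\Psi_t=\log(1/\nu_t(*))$ decreases in expectation whenever the mixture is inadequate.

Condition on the past and on $g=g_t$. If $g=0$ the weights do not change, so assume $g\ne0$. Let $\zeta$ be standard normal with density $\varphi$, and put

$$s_\delta=g^\top\Sigma_{t,\delta}g,\qquad a=\sqrt{\ell/s_\delta},\qquad q_\delta=\Pr(|\zeta|>a),\qquad \psi_\delta=\mathbb E[(\zeta^2-1)\mathbf 1\{|\zeta|>a\}]=2a\varphi(a).$$

**Step 1: One Resolution.** Consider a tracking step at resolution $\delta$. By (2),

$$\Psi_{t+1}-\Psi_t=\eta X_*+\log\sum_j\nu_t(j)e^{-\eta X_j}.$$

Let $e=\Sigma_{t,\delta}^{1/2}g/\sqrt{s_\delta}$, a unit vector. The event $\Delta_t^2>\ell$ is $|\langle e,z\rangle|>a$. Splitting $z$ along $e$ and $e^\perp$ gives

$$\mathbb E[\mathbf 1\{\Delta_t^2>\ell\}(zz^\top-I)]=\psi_\delta ee^\top .$$

Since $\delta\ge\delta_0$, (1) implies

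$$\mathbb EX_*=\delta\psi_\delta\big(g^\top A_{*,\delta}g/s_\delta-1\big)\le-\delta\psi_\delta(1-1/s_\delta).$$

Since $\sum_j\nu_t(j)X_j=0$, the logarithmic term is at most $\eta^2\sum_j\nu_t(j)X_j^2e^{\eta|X_j|}$.

Put $Q_j=\delta(z^\top D_jz-\operatorname{tr}D_j)$ and $b_j=\delta\|D_j\|_F\le2$. The Gaussian chaos inequality (Boucheron et al., 2013, Example 2.12) gives $\Pr(|Q_j|>4b_jx)\le2e^{-x}$ for $x\ge1$. For small $c_0$, it follows that $\mathbb EQ_j^4e^{2\eta|Q_j|}\le Cb_j^4$. Split at $|Q_j|=4b_j\ell$ and apply Cauchy–Schwarz to the tail:

$$\mathbb EX_j^2e^{\eta|X_j|}\le Cb_j^2(\ell^2q_\delta+e^{-\ell/2}).$$

Proposition 3.1 gives $\sum_j\nu_t(j)b_j^2\le\delta$. Therefore

$$\mathbb E[\Psi_{t+1}-\Psi_t\mid\delta]\le-\eta\delta\psi_\delta(1-1/s_\delta)+C\eta^2\delta(\ell^2q_\delta+1/T). \tag{4}$$

**Step 2: The Drift.** We claim that

$$\psi_\delta(1-1/s_\delta)\ge q_\delta/2-C/T\qquad\text{if }s_\delta\le\ell. \tag{5}$$

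If $2<s_\delta\le\ell$, then $a\ge1$ and $q_\delta\le2\varphi(a)/a\le\psi_\delta$. If $s_\delta\le2$, then $a^2\ge\ell/2$. In that case both $q_\delta$ and $\psi_\delta/s_\delta=2a^3\varphi(a)/\ell$ are at most $Ce^{-a^2/4}\le C/T$. This proves (5). When $s_\delta>\ell$, its left side is nonnegative.

**Step 3: Combining Resolutions.** Let $P_t=\sum_{\delta:\,s_\delta\le\ell}\delta q_\delta$, with $P_t=0$ if $g=0$. From the definition of $A_{j,\delta}$, we have $s_1\le1$ and $s_{2\delta}\ge s_\delta/2$.

Suppose some $s_\delta$ exceeds $\ell$, and let $\delta'$ be the largest such resolution. Then $2\delta'\in\mathcal D$ and $\ell/2<s_{2\delta'}\le\ell$. So $q_{2\delta'}\ge\Pr(|\zeta|>\sqrt2)\ge1/8$, and hence $\delta'\le4P_t$. Also $\delta_0s_{\delta_0}\le2\delta's_{2\delta'}\le2\delta'\ell$. Whether or not $\delta'$ exists, we conclude that

$$\sum_{\delta\in\mathcal D}\delta q_\delta\le9P_t,\qquad s_{\delta_0}\le\ell+8\ell P_t/\delta_0. \tag{6}$$

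**Step 4: Telescoping Sum.** Each resolution is tracked with probability $1/(2|\mathcal D|)$. For small $c_0$, (4)–(6) give

$$\mathbb E[\Psi_{t+1}-\Psi_t]\le\frac{\eta}{2|\mathcal D|}\Big(-\frac{P_t}4+\frac CT\Big).$$

We have $\Psi_1\le H$, $\Psi_{T+1}\ge0$ and $|\mathcal D|\le\ell$. Taking total expectations and summing yields $\mathbb E\sum_tP_t\le C\ell^3H$. Now apply the second part of (6) and $\delta_0>H/(2T)$. ∎

## C Proof of Proposition 3.3

We split the estimator and charge each part to one regularizer. The three-point inequality for a Bregman step gives

$$\langle\hat g_t,\omega_t-u\rangle\le\mathsf B(\mathbf 1_u,p_t)-\mathsf B(\mathbf 1_u,p_{t+1})+\big[\langle\hat g_t,\omega_t-\omega_{t+1}\rangle-\mathsf B(p_{t+1},p_t)\big].$$

For any decomposition $\hat g_t=a+b$, Young's inequality and the Gibbs variational formula bound the bracket by

$$\frac{\eta_1}2\|a\|^2+\frac1{\eta_2}\log\sum_{u'}p_t(u')e^{\eta_2\langle b,\omega_t-u'\rangle}. \tag{7}$$

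Condition on the past, on $g_t\ne0$, and on an update step. In the other cases the bracket vanishes. Put $s=g_t^\top\Sigma_tg_t$ and $e=\Sigma_t^{1/2}g_t/\sqrt s$. Write $z=\zeta e+z_\perp$, so that $\Delta_t=\sqrt s\,\zeta$.

Let $E=\Sigma_t^{-1/2}-\sqrt\delta I$. Since $(\sqrt\lambda-\sqrt\delta)^2\le\lambda-\delta$ for $\lambda\ge\delta$, we have $\|E\|_F\le1$. Choose

$$a=2\Delta_t(Ez+\sqrt\delta\,\zeta e),\qquad b=2\sqrt\delta\,\Delta_tz_\perp .$$

Gaussian fourth moments give $\mathbb E\|a\|^2\le48s$. Given $\zeta$, each $\langle b,\omega_t-u'\rangle$ is a centered Gaussian of variance at most $16\delta\Delta_t^2$. Apply Jensen's inequality over $z_\perp$ only, and then average over $\zeta$. The second term of (7) has expectation at most $8\eta_2\delta s$, for every $\eta_2>0$.

Summing and using unbiasedness,

$$\mathbb E\sum_t\langle g_t,\omega_t-u\rangle\le\frac2{\eta_1}+\frac{\log|\mathcal U|}{\eta_2}+(24\eta_1+8\eta_2\delta)V .$$

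Substituting the step sizes completes the proof. ∎

## D Proof of Theorem 3.4

Rescale so that $M=1$. If $\Lambda<1$ or $H>T$, then $R=G$ and any fixed point suffices. So assume $1\le\Lambda\le H\le T$. Both summands in (3) are then at most $\sqrt{\Lambda/T}\le G$, so their sum is at most $2R$.

**Step 1: The Covariances.** Run the method on $g_t/3$.

- If $\Lambda=H$, then $g_t/3$ satisfies (1), because the $A_{*,\delta_0}$-norm of $g_t$ is at most $1+1/(T\sqrt{\delta_0})\le3$. Use $\Sigma_t=\Sigma_{t,\delta_0}$ and $\delta=\delta_0$.
- If $\Lambda=G^2T<H$, use $\Sigma_t=I/G^2$ and $\delta=G^2$.

In both cases Proposition 3.3 applies with $V=C\ell^4T$ and $\delta\le\Lambda/T$.

**Step 2: The Net.** For each $j$, take a maximal $\alpha$-separated subset of $\mathcal X$ in the seminorm $\|S_j^{1/2}\cdot\|$. Let $\mathcal U$ be the union of these sets. Every $\omega^*\in\mathcal X$ has a point $u\in\mathcal U$ with $\langle g_t,u-\omega^*\rangle\le\alpha+2/T$ for all admissible $g_t$. Hence

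$$\mathbb E\sum_t\langle g_t,\omega_t-\omega^*\rangle\le\alpha T+C\ell^2\Big(\sqrt T+\sqrt{\Lambda\log(2|\mathcal U|)}\Big). \tag{8}$$

Sudakov's inequality (Vershynin, 2018, §7.4) states that an $\alpha$-separated set of Gaussian width $w$ has log-cardinality at most $Cw^2/\alpha^2$. The width of $S_j^{1/2}\mathcal X$ is at most $\sqrt{\operatorname{tr}S_j}\le1$. Thus $\log|\mathcal U|\le H+C/\alpha^2$. The choice $\alpha=\Lambda^{1/4}/\sqrt T$ proves (a).

**Step 3: Function Values.** We use a random shift, as in Duchi et al. (2015), together with a small dither. Let $\rho=G/(2T)$, and draw $w,w'$ independently and uniformly from the unit ball. Put $x=\omega_t+\rho w$ and $\bar v=v_t/\|v_t\|$. For a small $h>0$, give the method the response

$$\|v_t\|\Big(\frac{\mathcal L(x+h\bar v;\mathcal B)-\mathcal L(x;\mathcal B)}h+\rho\langle w',\bar v\rangle\Big).$$

Compare it with the ideal response $\langle g_t,v_t\rangle$, where $g_t=\nabla\mathcal L(x;\mathcal B)+\rho w'$. The gradient exists almost surely, and $g_t$ satisfies the hypotheses of (a).

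By convexity, the difference quotient exceeds the directional derivative by an amount $\chi$ with

$$0\le\chi\le\langle\nabla\mathcal L(x+h\bar v;\mathcal B)-\nabla\mathcal L(x;\mathcal B),\bar v\rangle .$$

Translating the uniform law on the unit ball by a vector of length $a$ changes it by at most $da$ in total variation. Applied to $w$, this gives $\mathbb E\chi\le2Gdh/\rho$. Applied to $w'$, it shows that the conditional laws of the two responses differ by at most $d\,\mathbb E\chi/\rho$. So the real and ideal runs differ by at most $2GTd^2h/\rho^2$ in total variation. Choose $h\le1/2$ to make this at most $1/T$.

In the ideal run, the conditional mean of $g_t$ is the gradient at $\omega_t$ of the convex function $\mathbb E_w\mathcal L(\cdot+\rho w)$. This function is within $G\rho$ of $\mathcal L$. By (a) and Jensen's inequality, the average iterate of the real run has error at most $C\ell^2R+2G\rho+2G/T$. Since $R\ge1/\sqrt T$, this proves (b). ∎

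## E Information in Adaptive Scalar Responses

Consider the following **Gaussian experiment**, with $r\ge4$. Draw $\mu\sim\mathcal N(0,\tau^2I_d)$ and an independent matrix $W\in\mathbb R^{d\times r}$ with i.i.d. $\mathcal N(0,1/r)$ entries. A deterministic learner adaptively chooses unit vectors $v_t$ and observes

$$y_t=\langle\mu+W\xi_t,v_t\rangle,\qquad \xi_t\sim\mathcal N(0,I_r)\text{ i.i.d.}$$

Write $Y=(y_1,\dots,y_T)$.

**Lemma E.1.** For every learner,

$$I(W;Y\mid\mu)\le\frac{4T}r,\qquad I(\mu;Y)\le2\tau\sqrt{dT}+\frac{4T}{r^2}.$$

The difficulty is that the learner can search for directions with little noise. We control this through the Fisher information of the posterior. Loginov et al. (2026) also apply Hardy's inequality to posteriors, building on a small-ball bound that they credit to Rajaraman and Han. Here it is combined with a log-determinant potential.

*Proof.* **Step 1: Regularization.** By induction on $t$, we have $W^\top v_t\ne0$ almost surely, and $(\mu,W,Y)$ has a density. Add independent $\mathcal N(0,\sigma^2)$ noise to each response, keeping the learner's rule fixed. As $\sigma\to0$ the joint densities converge almost everywhere, hence in total variation by Scheffé's lemma. Mutual information is lower semicontinuous, and $I(W;Y\mid\mu)=I(W;Y,\mu)$. So it suffices to treat $\sigma>0$.

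The posterior density $f_t$ of $(\mu,W)$ is then a Gaussian density times a bounded, positive, smooth function whose log-gradient grows polynomially. This justifies the integration by parts below.

**Step 2: The Fisher Recursion.** Let $\mathbb E_t$ denote expectation given $y_1,\dots,y_t$. For $a>0$, define the positive definite $d\times d$ matrix

$$K_t=\mathbb E_t\big[(\nabla_W\log f_t)(\nabla_W\log f_t)^\top+a(\nabla_\mu\log f_t)(\nabla_\mu\log f_t)^\top\big].$$

Then $K_0=(r^2+a/\tau^2)I$.

Put $v=v_t$, $s=\|W^\top v\|^2+\sigma^2$ and $\zeta=(y_t-\langle\mu,v\rangle)/\sqrt s$. Observation $t$ adds $(\zeta^2-1)vv^\top W/s$ to $\nabla_W\log f_{t-1}$, and adds $\zeta v/\sqrt s$ to $\nabla_\mu\log f_{t-1}$. Given the parameters and the past, $\zeta$ is standard normal. The cross terms therefore vanish, and

$$\mathbb E_{t-1}K_t\preceq K_{t-1}+(2+a)\,\mathbb E_{t-1}\big[\|W^\top v\|^{-2}\big]\,vv^\top. \tag{9}$$

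**Step 3: Hardy's Inequality.** Let $K=K_{t-1}$, $u=K^{-1}v/(v^\top K^{-1}v)$ and $x=W^\top v$. For $\gamma>0$, consider the vector field $W\mapsto ux^\top/(\|x\|^2+\gamma)$. Since $u^\top v=1$, its divergence is at least $(r-2)/(\|x\|^2+\gamma)$.

Put $m=\mathbb E_{t-1}(\|x\|^2+\gamma)^{-1}$. Integration by parts and Cauchy–Schwarz give

$$(r-2)m\le-\mathbb E_{t-1}\frac{u^\top(\nabla_W\log f_{t-1})x}{\|x\|^2+\gamma}\le\sqrt{m\,u^\top Ku}.$$

Now $u^\top Ku=1/(v^\top K^{-1}v)$. Letting $\gamma\to0$,

$$\mathbb E_{t-1}\big[\|W^\top v\|^{-2}\big]\,v^\top K^{-1}v\le(r-2)^{-2}\le4/r^2 .$$

Combine this with (9) and the concavity of $\log\det$. Summing over $t$,

$$\mathbb E\log\det K_T\le\log\det K_0+4(2+a)T/r^2. \tag{10}$$

**Step 4: From Fisher Information to Mutual Information.** Stam's inequality (Stam, 1959), in its matrix form, states that a density on $\mathbb R^k$ with Fisher matrix $J$ has entropy at least $\frac k2\log(2\pi e)-\frac12\log\det J$.

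A marginal score is a conditional expectation of the joint score. So the posterior of $\mu$ has Fisher matrix at most $K_T/a$, and

$$I(\mu;Y)\le\tfrac12\mathbb E\log\det(\tau^2K_T/a)\le\frac{dr^2\tau^2}{2a}+\frac{2aT}{r^2}+\frac{4T}{r^2}.$$

Optimizing $a$ gives the second claim.

For the first claim, condition on $\mu$ and repeat Steps 2 and 3 with $a=0$ and $K_0=r^2I$. Now $K_T$ is the sum of the $r$ diagonal blocks of the Fisher matrix $J$ of $W$, one block per column. Fischer's determinant inequality and concavity give $\log\det J\le r\log\det(K_T/r)$. By Stam's inequality and (10),

$$I(W;Y\mid\mu)\le\tfrac r2\,\mathbb E\log\det(K_T/r^2)\le4T/r. \qquad∎$$

## F Proof of Theorem 3.5

We show that the Gaussian experiment is hard, replace its prior by a finite codebook, and attach a geometry to each codeword.

Rescale so that $M=1$. If $H>T$, replace $H$ by $T$, which leaves $R=G$ unchanged. In Steps 1–4, assume $1\le\Lambda\le H\le T$. For a sufficiently small absolute constant $\kappa$, put

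$$r=\Big\lceil\frac T{\kappa\Lambda}\Big\rceil,\qquad d=\Big\lceil\frac{\max\{H,T/\sqrt\Lambda\}}\kappa\Big\rceil,\qquad \tau=\kappa^2\sqrt{d/T}.$$

Then $1/\kappa\le r\le d\le2T/\kappa$. Lemma E.1 gives

$$I(W;Y\mid\mu)\le4\kappa\Lambda,\qquad I(\mu;Y)\le6\kappa^2d. \tag{11}$$

**Step 1: The Gaussian Experiment Is Hard.** Call $(\mu,W)$ *good* if

$$\tfrac12\tau\sqrt d\le\|\mu\|\le2\tau\sqrt d,\qquad \|W\|_{\rm op}\le3\sqrt{d/r}.$$

By standard Gaussian norm bounds, this holds with probability at least $1-Ce^{-cd}$.

Let $\hat\omega$ be the learner's output, in the unit ball. Apply the Donsker–Varadhan inequality to $\langle\mu,\hat\omega\rangle^2/(4\tau^2)$, using $\mathbb Ee^{\zeta^2/4}=\sqrt2$. This gives

$$\mathbb E\langle\mu,\hat\omega\rangle^2\le4\tau^2(I(\mu;Y)+1)\le4\tau^2d(6\kappa^2+\kappa).$$

Let $\mathcal F$ be the event that $(\mu,W)$ is good and $|\langle\mu,\hat\omega\rangle|\le\tau\sqrt d/4$. For small $\kappa$, Markov's inequality gives $\Pr(\mathcal F)\ge0.9$ for every learner.

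**Step 2: One Codebook for All Learners.** In this step assume also $H\ge C_1\log(2T)$, for a large absolute constant $C_1$. We discretize a part $\theta$ of the parameters and keep the rest, $\vartheta$, Gaussian.

- **Case A** ($H\le T/\sqrt\Lambda$). Take $\theta=W$ and $\vartheta=\mu$.
- **Case B** ($H>T/\sqrt\Lambda$). Take $\theta=(\mu,W)$, with $\vartheta$ empty. Here $d\le2H/\kappa$.

In both cases (11) gives $I(\theta;Y\mid\vartheta)\le16\kappa H$.

The argument is a form of soft covering (Wyner, 1975; Cuff, 2016). It must be uniform over learners, because the learner knows the codebook. Let $\pi$ be the prior of $\theta$, and define the likelihood

$$f(\theta)=\prod_{t=1}^T\frac1{\|W^\top v_t\|}\,\varphi\Big(\frac{y_t-\langle\mu,v_t\rangle}{\|W^\top v_t\|}\Big),$$

with $f=0$ if a denominator vanishes. Consider the sets

$$\{\theta:\ f(\theta)>\lambda\text{ and }\mathcal F\text{ holds}\},$$

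indexed by all values of $(v_1,\dots,v_T,Y,\vartheta,\hat\omega)$ and $\lambda\ge0$.

We use two standard facts.

- A class with $k$ real parameters, whose membership test uses $m$ arithmetic operations, comparisons and exponentials, has VC dimension $O(m^2k^2)$ (Anthony and Bartlett, 1999, Theorem 8.14).
- The empirical measure of $N$ independent samples has expected uniform error at most $C\sqrt{\mathrm{VC}/N}$ on a class of sets (Vershynin, 2018, Theorem 8.3.23).

The condition on $\|W\|_{\rm op}$ is an intersection with a fixed set, which cannot increase VC dimension. After squaring, the other conditions form a test of the stated kind, with $k$ and $m$ polynomial in $T$. So the VC dimension is at most $(2T)^C$. For large $C_1$, there are therefore $N=\lfloor e^H\rfloor$ points whose empirical measure $\hat\pi$ is within $e^{-H/4}/10$ of $\pi$ on all these sets. Fix this codebook.

Now take any deterministic learner. Fix $Y$ and $\vartheta$, which determines the $v_t$ and $\hat\omega$. Put $Z=\int f\,d\pi$. The layer-cake formula gives

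$$\int\mathbf 1_{\mathcal F}f\,d\hat\pi\ \ge\int_0^{Ze^{H/4}}\hat\pi(\mathcal F,\ f>\lambda)\,d\lambda\ \ge\int\mathbf 1_{\mathcal F}\min\{f,Ze^{H/4}\}\,d\pi-\frac Z{10}.$$

Integrate over $Y$ with Lebesgue measure and over $\vartheta$ with its prior. The law of $Y$ given the parameters dominates $f\,dY$, even if the learner finds a noiseless direction. Also $\int Z\,dY=1$. Hence

$$\Pr\nolimits_{\hat\pi}(\mathcal F)\ge\Pr\nolimits_\pi(\mathcal F)-\Pr\nolimits_\pi\big(\log(f/Z)>H/4\big)-0.1 .$$

Under $\pi$, the variable $\log(f/Z)$ has mean $I(\theta;Y\mid\vartheta)$, and its negative part has mean at most 1. By Markov's inequality, the middle term is at most $4(16\kappa H+1)/H\le0.1$. So $\Pr_{\hat\pi}(\mathcal F)\ge0.7$ for every deterministic learner. By averaging, the same holds for randomized learners.

**Step 3: Losses and Geometries.** Put $b=2+3\log(10T)/r$ and $\beta=1/(20\sqrt{drb})$. Define

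$$g_t=\beta(\mu+W\bar\xi_t),\qquad \bar\xi_t=\xi_t\mathbf 1\{\|\xi_t\|^2\le rb\}.$$

The minibatch loss is $\langle g_t,\omega\rangle+o_t$, with $o_t$ independent and uniform on $[-10T,10T]$. By symmetry, $\mathcal L(\omega)=\beta\langle\mu,\omega\rangle$. For good parameters,

$$\|\beta W\bar\xi_t\|\le\frac3{20\sqrt r},\qquad \|\beta\mu\|\le\frac{\kappa^2}{10}\sqrt{\frac d{rT}}\le\frac1{20\sqrt r}.$$

Thus $\|g_t\|\le1/(5\sqrt r)\le\sqrt{\Lambda/T}\le G$.

In Case B, attach to a codeword the geometry $P/(r+1)$, where $P$ projects onto the span of $\mu$ and the columns of $W$. Its ellipsoid contains every $g_t$.

In Case A, attach $P_W/(2r)+I/(2d)$, where $P_W$ projects onto the columns of $W$. Here $d^2\le4rT/\kappa$, so $\|\beta\mu\|\le1/(20\sqrt d)$. The ellipsoid contains $2\beta W\bar\xi_t$ and $2\beta\mu$, and hence their midpoint $g_t$.

In both cases, good parameters drawn from the codebook satisfy Assumption 2.1.

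**Step 4: From Two Values to One Response.** Fix good parameters. At any query point, $|\langle g_t,\omega\rangle|\le2$. Replacing the first function value by an independent uniform variable on $[-10T,10T]$ therefore costs at most $1/(10T)$ in total variation. Given the first value, the second is determined by one inner product of $g_t$ with a unit vector. The chi-square tail bound shows that some $\xi_t$ is truncated with probability at most $0.1$.

So every two-point algorithm is simulated by a learner in the Gaussian experiment, up to total variation $0.2$. By Step 2, on some admissible instance the algorithm's output satisfies $\mathcal F$ with probability at least $1/2$. On that event its suboptimality is

$$\beta(\|\mu\|+\langle\mu,\hat\omega\rangle)\ge\frac{\beta\tau\sqrt d}4=\frac{\kappa^2}{80}\sqrt{\frac d{rTb}}\ge\frac c{\sqrt b}\max\Big\{\frac{\sqrt{\Lambda H}}T,\frac{\Lambda^{1/4}}{\sqrt T}\Big\}.$$

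Since $b\le C\ell$, this is at least $cR/\sqrt\ell$.

**Step 5: The Remaining Cases.** Suppose $\Lambda<1$ or $H<C_1\log(2T)$. Then $R\le C\ell^{1/4}\min\{G,T^{-1/2}\}$.

Run Steps 1, 3 and 4 with $\Lambda$ and $H$ replaced by 1, keeping the Gaussian prior. Now $d=r=\lceil T/\kappa\rceil$ and $b\le C$. For good parameters every $g_t$ lies in $\mathcal E(I/d)$, so one geometry suffices and Step 2 is not needed. Multiply the losses by $\min\{1,G\sqrt T\}$ to meet the norm bound. The error is at least $c\min\{G,T^{-1/2}\}$, which completes the proof. ∎

## G Proofs of Corollaries 3.6 and 3.7

**Corollary 3.6.** At the current point $\omega$, apply Theorem 3.4(a) on the unit ball, with $G=M$, to fresh minibatch gradients at $\omega$. After $\tilde O(M^2\sqrt H/\varepsilon^2+MH/\varepsilon)$ steps, the average iterate $u$ satisfies

$$\mathbb E\langle\nabla\mathcal L(\omega),u\rangle\le-\|\nabla\mathcal L(\omega)\|+\varepsilon/4 .$$

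Move to $\omega+\gamma u$ with $\gamma=\varepsilon/(2L)$. By smoothness, the loss decreases in expectation by at least $\gamma(\|\nabla\mathcal L(\omega)\|-\varepsilon/2)$. Telescoping over $\lceil4L\Gamma/\varepsilon^2\rceil$ moves shows that a uniformly chosen point among their starting points has expected gradient norm at most $\varepsilon$. ∎

**Corollary 3.7.** If $T<k$ or $T<H$ the bound is trivial. Otherwise take $S_j=P_j/k$, where $P_j$ projects onto the $j$th subspace, and take $M=G\sqrt k$. Then $\Lambda=\min\{H,T/k\}$.

Use $\alpha=1/T$ in (8). A volume argument in dimension $k$ gives $\log|\mathcal U|\le H+k\log(3T)$. Since $\Lambda k\le T$, the right side of (8) is at most $C\ell^{5/2}(\sqrt T+\sqrt{\Lambda H})$. Multiply by $M/T$ and apply Step 3 of Appendix D. ∎
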